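\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{Assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent\textit{Proof.} }{\hfill$\square$\medskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large Counting Equilibria in Dynamic Games with Correlated Types,\\ with and without Rank Conditions}\bigskip

Abstract
\end{center}

We identify the number of equilibria played in a panel of dynamic games with a serially correlated unobserved state. De Paula and Tang (2020) recover this number from three periods, under rank conditions that cap it in advance. We show that two periods suffice under a weaker condition. We then remove both the rank conditions and the cap. If games have at most $K$ common states and are in steady state, $2MK+(K-1)(7K-2)$ periods distinguish a population playing $M$ equilibria from every population playing a different number, finite or infinite. The leading term $2MK$ cannot be lowered. Multiplicity itself is equivalent to a positive covariance between statistics from two windows whose length depends on $K$ alone.

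\section{Introduction}

Dynamic games are usually estimated by pooling many markets. Pooled choice frequencies generally describe equilibrium play only when all markets have settled on the same Markov perfect equilibrium (MPE). It is therefore useful to learn the number $M$ of equilibria in the data before specifying payoffs. This is hard when players' types are correlated through a persistent unobserved state, because that state and the selected equilibrium both make a market's future choices depend on its past.

De Paula and Tang (2020, Proposition 3), henceforth DT, express $M$ through the ranks of two probability matrices built from three periods. Luo, Xiao and Xiao (2022) use four periods to recover equilibrium choice probabilities, and then compare the payoffs that these imply. Both methods require linear independence across all pairs of an equilibrium and a state. This limits the very number being counted, and it fails when few outcomes are recorded per period.

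The first part of this paper sharpens the result of DT. Let $\mathbf R$ be the joint probability matrix of choices in two consecutive periods. We show that
\[
M=2\rank(\mathbf R)-\rank[\mathbf R,\mathbf R^\top]
\]
under a condition implied by just one of the four full-rank requirements of DT. With $K$ states, it holds generically once there are $M(2K-1)$ choice profiles, whereas DT need more than $M^2K^2$. A second two-period formula covers states that evolve independently of choices, which their conditions exclude. One period is not enough.

The second part contains our main result, Proposition \ref{pn:main}. It imposes no rank condition, applies even if a single binary choice is recorded per period, and lets choices affect future states. Given only an upper bound $K$ on the number of common states, a steady-state population with $M$ equilibria is identified from
\[
T=2MK+(K-1)(7K-2)
\]
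periods. The competing populations may have other primitives and any number of equilibria, including a continuum. We also show that $(2M-1)K$ periods can fail. For exogenous states we reduce the horizon to $2MK+6(K-1)$ and allow any initial conditions. To our knowledge, identification against arbitrarily many components without rank conditions was previously available only for serially independent outcomes (Vandermeulen and Scott, 2019).

The argument restores the covariance test of de Paula and Tang (2012). As DT point out, a persistent state correlates choices across periods even under a single equilibrium. We replace choices by statistics whose conditional means depend on the equilibrium but not on the state. These statistics involve no unknown parameters. Their construction adapts the central polynomials of Formanek (1972).

Section 2 presents the model and the two-period formulas. Section 3 removes the rank conditions. Each section discusses the work closest to it, and Section 4 concludes.\bigskip

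\noindent\textbf{Notation.} Distributions over states are row vectors, $\one$ is a column of ones, and $\top$ denotes transposition. The size of a set $\mathcal W$ is $\#\mathcal W$. Empty products and determinants equal one.

\section{Counting Equilibria with Two Periods}

\subsection{The model}

We use the dynamic game of DT. In period $t$, each player $i\in\mathcal I$ observes a common state $S_t=(X_t,\xi_t)$ and a private shock, and chooses $D_{i,t}$ from a finite set $\mathcal D$. The state takes $K$ values, and $\xi_t$ is unobserved by the researcher. Given $S_t$, shocks have time-invariant distributions and are independent across players, of the past, and of equilibrium selection. The next state is drawn from $f(\cdot|S_t,D_t)$, where $D_t$ is the choice profile. The sample records a fixed function $W_t\in\mathcal W$ of $(X_t,D_t,X_{t+1})$. The baseline case of DT has no $X_t$, and $W_t=D_t$.

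For an MPE $m$, define $K\times K$ matrices by
\[
\Phi_m(w)_{ss'}\equiv\Pr\{W_t=w,\,S_{t+1}=s'\mid S_t=s,m\},\qquad F_m\equiv\sum\nolimits_w\Phi_m(w).
\]

\begin{Assumption}\label{as:model}
(i) Each game draws an MPE $m$ from a distribution $\varphi$, draws $S_1$ from a distribution $\lambda_m$, and follows $m$ throughout. (ii) Each $F_m$ has a unique invariant distribution $\pi_m$.
\end{Assumption}

Part (ii) excludes permanent payoff heterogeneity, which could imitate equilibrium selection. It is implicit in DT, whose conditions require every transition to have positive probability. Games are \emph{in steady state} if $\lambda_m=\pi_m$ for all $m$. States are \emph{exogenous} if $f$ does not depend on choices. By the Markov property and the ergodic theorem for finite chains,
\begin{gather}
\Pr\{W_1=w_1,\dots,W_T=w_T\mid m\}=\lambda_m\Phi_m(w_1)\cdots\Phi_m(w_T)\one,\label{eq:law}\\
J^{-1}\sum\nolimits_{k=0}^{J-1}F_m^k\longrightarrow\one\pi_m\quad\text{as }J\to\infty.\label{eq:ces}
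\end{gather}

\subsection{A rank formula}

In this section $\varphi$ has $M<\infty$ support points, and both $M$ and $K$ are unknown. Define column vectors indexed by $w\in\mathcal W$:
\[
a_{ms}(w)\equiv\Pr\{m,S_1=s,W_1=w\},\qquad b_{ms}(w)\equiv\Pr\{m,S_2=s,W_1=w\}.
\]
A game keeps its equilibrium, so $\sum_s a_{ms}=\sum_s b_{ms}$ for each $m$. We assume that these $M$ linear relations generate all others.

\begin{Assumption}\label{as:rank}
The $2MK$ vectors $a_{ms},b_{ms}$ span a space of dimension $M(2K-1)$.
\end{Assumption}

For comparison, DT split the players into groups $A$ and $B$. Let $Q_A$ and $Q_B$ have as columns the choice distributions of each group given $(m,S_t)$. Their Assumption 8 requires both matrices to have more than $MK$ rows and full column rank. Their Assumption 9 requires full column rank of two further matrices. One of these, $Q$, has the $MK^2$ columns $\Pr\{D_t=\cdot\mid m,S_t,S_{t+1}\}$, where each conditioning event has positive probability. We call their period $t$ period 1.

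\begin{proposition}\label{pn:two}
Let Assumption \ref{as:model} hold, and let $\mathbf R_{ww'}\equiv\Pr\{W_1=w,W_2=w'\}$.

(i) Under Assumption \ref{as:rank}, $MK=\rank(\mathbf R)$ and $M=2\rank(\mathbf R)-\rank[\mathbf R,\mathbf R^\top]$.

(ii) In the baseline case, full column rank of $Q$ implies Assumption \ref{as:rank}.

(iii) In the baseline case, if $\#\mathcal W\ge M(2K-1)$, then Assumption \ref{as:rank} holds for Lebesgue-almost all values of the players' choice probabilities, $f$, and the distribution of $(m,S_1)$.
\end{proposition}

\begin{proof}
(i) A nonzero combination of the $M$ relations involves both families of vectors. Hence each family is linearly independent. The distribution $q_{ms}$ of $W_t$ given $m$ and $S_t=s$ is then a positive multiple of $a_{ms}$. Conditioning on $(m,S_2)$ gives $\mathbf R=\sum_{m,s}b_{ms}q_{ms}^\top$. Thus the columns of $\mathbf R$ span the same space as the $b_{ms}$, and those of $\mathbf R^\top$ span the same space as the $a_{ms}$. The two ranks are therefore $MK$ and $2MK-M$.

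(ii) The vectors $g_{mss'}\equiv\Pr\{m,S_1=s,S_2=s',W_1=\cdot\}$ are linearly independent, and
\[
\sum_{m,s}x_{ms}a_{ms}+\sum_{m,s'}y_{ms'}b_{ms'}=\sum_{m,s,s'}(x_{ms}+y_{ms'})g_{mss'}.
\]
This vanishes exactly when $x_{ms}=-y_{ms'}$ for all $m,s,s'$. The solutions form a space of dimension $M$.

(iii) In the interior of the parameter space, it suffices that the vectors $q_{ms}$ for $s\le K$ and $b_{ms}$ for $s<K$ be linearly independent. Their Gram determinant is a polynomial in the parameters, so we need only one point, possibly on the boundary, where it is nonzero. Label actions $0,\dots,\#\mathcal D-1$, and number profiles by $j(d)=\sum_i d_i(\#\mathcal D)^{i-1}$. Let $q_{ms}(d)$ be proportional to $x_{ms}^{j(d)}$, which makes players' choices independent. Let $S_1=1$ surely, and let $f(s'|s,d)=y_{s'}^{j(d)}/K$ for $s'<K$. Then $b_{ms'}(d)$ is proportional to $(x_{m1}y_{s'})^{j(d)}$. Choose $x_{ms},y_{s'}\in(0,1)$ so that the $M(2K-1)$ numbers $x_{ms}$ and $x_{m1}y_{s'}$ are distinct. The vectors form a Vandermonde matrix of full column rank.
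\end{proof}

One period cannot suffice. Take two players with binary actions, $K=1$, and two equilibria with interior choice probabilities. The same distribution of $D_1$ arises from a game without interactions in which these probabilities belong to two states. Adding state-specific constants to its payoffs equalizes continuation values across states, so myopic play is its MPE for any $f$. We can then choose $f(1|s,d)$ so that $b_{11}\in\mathbb R^4$ lies outside the span of $q_{11}$ and $q_{12}$. Both processes satisfy Assumption \ref{as:rank}.

\subsection{Extension: exogenous states}

If states are exogenous and $K\ge2$, the columns of $Q$ do not vary with $S_{t+1}$. The conditions of DT then fail, and so does Assumption \ref{as:rank}. Two periods still suffice. Let $\mathbf P$ and $\mathbf P^+$ be the joint probability matrices of $(D_{A,1},D_{B,1})$ and $(D_{A,1},D_{B,2})$.

\begin{proposition}\label{pn:exo}
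Suppose Assumption \ref{as:model} holds, states are exogenous, every value of $(m,S_1)$ has positive probability, and $Q_A,Q_B$ have full column rank. Then $M=\rank(\mathbf P)-\rank(\mathbf P-\mathbf P^+)$.
\end{proposition}

\begin{proof}
Let $\Lambda$ be the diagonal matrix of probabilities of $(m,S_1)$, and let $F$ be the common transition matrix. Then $\mathbf P=Q_A\Lambda Q_B^\top$ has rank $MK$, and $\mathbf P-\mathbf P^+=Q_A\Lambda[I_M\otimes(I_K-F)]Q_B^\top$. The latter has rank $M(K-1)$ because $F$ has a unique invariant distribution.
\end{proof}

\subsection{Relation to literature}

DT observe that the distribution of $(D_t,D_{t+1})$ has only $MK$ mixture components, and bring in a third period for this reason. Proposition \ref{pn:two} finds $M$ instead as the dimension of the intersection of its row and column spaces. Linear relations between incoming and outgoing probabilities were used by Gupta, Kumar and Vassilvitskii (2016) and Spaeh and Tsourakakis (2023) to recover and count the components of a mixture of fully observed Markov chains. Assumption \ref{as:rank} is an analogue of their condition for latent states. Proposition \ref{pn:exo} measures the multiplicity of a unit eigenvalue, which Sch\"onhuth and Jaeger (2009) connect to ergodicity of hidden Markov processes. Otsu and Pesendorfer (2023) survey other tests of multiplicity.

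\section{Counting Equilibria without Rank Conditions}

From now on $\varphi$ is arbitrary, and $K$ is a known upper bound on the number of common states. Let $G_m$ be the law of $(W_1,W_2,\dots)$ under $m$ in steady state, and let $\psi$ be the distribution of $G_m$ induced by $\varphi$.\footnote{We take $(\lambda_m,\Phi_m)$ to be measurable in $m$. The quantities integrated below are semialgebraic functions of these arrays, and so are measurable.} Equilibria with the same $G_m$ cannot be told apart in steady state, so we count them once. Thus $M$ is the number of atoms of $\psi$ if $\psi$ has finite support, and $M=\infty$ otherwise. This agrees with Section 2, where the rank conditions make the $q_{ms}$ linearly independent and hence the $G_m$ distinct.

\subsection{Overview of the method in a game with two states}\label{sec:over}

Let $Y_t=h(W_t)$ be a scalar, such as one player's action, and set
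\[
Z_t\equiv(Y_{t+1}-Y_t)(Y_{t+2}-Y_{t+3}).
\]
Fix an equilibrium and drop its index. With two states, $F=\rho I+(1-\rho)\Pi$ for some $\rho<1$, where $\Pi\equiv\one\pi$. Let $U\equiv\sum_wh(w)\Phi(w)$. The vector of means of $Z_t$ given $S_t$ is
\begin{align*}
(FU-UF)(I-F)U\one&=(1-\rho)^2(\Pi U-U\Pi)(I-\Pi)U\one\\
&=(1-\rho)^2\gamma\,\one,
\end{align*}
where $\gamma\equiv\pi U(I-\Pi)U\one$ is the steady-state covariance of $Y_1$ and $Y_2$. This mean is the same in both states. Hence $Z_5$ is uncorrelated with $Z_1$ within each equilibrium, and the law of total covariance gives
\begin{equation}\label{eq:eight}
\Cov(Z_1,Z_5)=\Var\big[(1-\rho_m)^2\gamma_m\big].
\end{equation}
This covariance is zero under a single equilibrium, whatever the initial conditions and the effect of choices on states. It is positive whenever $(1-\rho_m)^2\gamma_m$ varies across games. With kernels in place of matrices, the same calculation covers a continuous unobserved state that persists with probability $\rho$ and is otherwise redrawn from $\pi$.

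To obtain a general result, we need such statistics for every $K$, and enough of them to separate any collection of equilibria. We must also deal with equilibria for which all their means vanish.

\subsection{Statistics whose means do not depend on the state}

A \emph{word} $u=w_1\cdots w_l$ is a finite sequence of outcomes, with length $|u|=l$. We multiply words by concatenation, write $1$ for the empty word, and allow finite real linear combinations. Put $\Phi(u)\equiv\Phi(w_1)\cdots\Phi(w_l)$. By (\ref{eq:law}), the actual and steady-state laws under $m$ are
\[
P_m(u)=\lambda_m\Phi_m(u)\one,\qquad G_m(u)=\pi_m\Phi_m(u)\one .
\]
We extend these maps linearly. The combination $e\equiv\sum_{w\in\mathcal W}w$ stands for a skipped period, since $\Phi_m(e)=F_m$. Let $\mathcal G_K$ be the set of all laws $G(u)=\pi\Phi(u)\one$ in which the $\Phi(w)$ are nonnegative square matrices of size at most $K$, whose sum is stochastic with unique invariant distribution $\pi$.

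The first lemma is standard. Part (i) is the dimension argument of Paz (1971).

\begin{lemma}\label{lm:span}
(i) Let the $\Phi(w)$ be $k\times k$ matrices with sum $F$, and let $Fb=b\ne0$. For $l\ge k-1$, the vectors $\Phi(v)b$ with $|v|=l$ span all the vectors $\Phi(v)b$. The same holds for the rows $\pi\Phi(u)$ if $\pi F=\pi\neq0$.

(ii) Any $J$ distinct laws in $\mathcal G_K$ are linearly independent as functions on $\mathcal W^n$, provided $n\ge JK-1$.
\end{lemma}

\begin{proof}
(i) Let $V_l$ be the span for length $l$. Since $\Phi(v)b=\sum_w\Phi(vw)b$, we have $V_l\subseteq V_{l+1}$. Since $V_{l+1}=\sum_w\Phi(w)V_l$, the sequence is constant after its first equality. This occurs by $l=k-1$ because $\dim V_0=1$. The argument for rows is symmetric.

(ii) Apply (i) to the block-diagonal matrices formed from the $J$ laws, with $b=\one$. It shows that a relation $\sum_jx_jG_j=0$ on $\mathcal W^n$ holds on all words. Suppose a nontrivial relation exists, and take one with the fewest nonzero coefficients. There are at least two of these, say $x_1$ and $x_2$. Evaluate the relation at $ue^kv$ and average over $k$. By (\ref{eq:ces}), $\sum_jx_jG_j(v)G_j(u)=0$ for all $u,v$. Hence $\sum_jx_j[G_j(v)-G_1(v)]G_j=0$. Choosing $v$ with $G_2(v)\ne G_1(v)$ gives a shorter nontrivial relation, a contradiction.
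\end{proof}

Say that a polynomial $\nu$ \emph{annihilates} $G\in\mathcal G_K$ if $G(u(1-e)\nu(e)v)=0$ for all words $u,v$. These polynomials form an ideal. If $F$ has size $k$ and characteristic polynomial $\chi$, the Cayley--Hamilton theorem shows that the ideal contains
\[
\nu^*(\alpha)\equiv\alpha^{K-k}\chi(\alpha)/(\alpha-1),
\]
which is monic of degree $K-1$. Moreover $F^j\nu^*(F)=\nu^*(F)$ for all $j$, so (\ref{eq:ces}) gives
\begin{equation}\label{eq:proj}
\nu^*(F)=\nu^*(1)\one\pi.
\end{equation}

\begin{definition}
Let $\nu_G$ be the unique monic polynomial of least degree that annihilates $G$. Its degree $r(G)\in\{0,\dots,K-1\}$ is the \emph{order} of $G$.
\end{definition}

Let $\mathcal Y_r$ be the set of lists $y=(u_1,v_1,\dots,u_r,v_r)$ of words of length $K-1$. The set $\mathcal Y_0$ contains only the empty list. Define
\[
\delta_G(y)\equiv\det\big[G(u_i(1-e)e^{j-1}v_i)\big]_{i,j=1}^r .
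\]

\begin{lemma}\label{lm:order}
(i) If $\nu$ annihilates $G$, then $G(u\nu(e)v)=\nu(1)G(u)G(v)$ for all $u,v$. (ii) $\nu_G(1)\ne0$. (iii) The function $\delta_G$ vanishes on $\mathcal Y_r$ if $r>r(G)$, and is nonzero somewhere on $\mathcal Y_r$ if $r=r(G)$.
\end{lemma}

\begin{proof}
(i) The number $G(ue^k\nu(e)v)$ does not depend on $k$. By (\ref{eq:ces}) it equals $G(u)G(\nu(e)v)$, and $G(\nu(e)v)=\nu(1)G(v)$ by stationarity.

(ii) Otherwise $\nu_G(\alpha)=(1-\alpha)\kappa(\alpha)$, and (i) shows that $\kappa$ annihilates $G$. This contradicts minimality.

(iii) If $r>r(G)$, the coefficients of $\nu_G$ give a linear relation among the columns of each determinant. Now let $r=r(G)\ge1$. Consider the matrix with entries $G(u(1-e)e^{j-1}v)$, whose rows are indexed by all pairs $u,v$ of length $K-1$ and whose columns are indexed by $j\le r$. If its rank were below $r$, some nonzero $\kappa$ of degree below $r$ would satisfy $\pi\Phi(u)(I-F)\kappa(F)\Phi(v)\one=0$ for these pairs. By Lemma \ref{lm:span}(i), this would hold for all pairs, contradicting minimality. So some $r$ rows are linearly independent. The case $r=0$ is immediate.
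\end{proof}

Part (i) says that inserting $\nu_G(e)$ separates the future from the past. But $\nu_G$ is unknown, and it varies across equilibria when choices affect states. The following construction inserts the right polynomial in every equilibrium at once.

Fix $n\geq1$ and $r\le K-1$. In commuting variables $\alpha_1,\dots,\alpha_r,\beta_0,\dots,\beta_r$, define
\[
\Delta\equiv\prod_{i=1}^r(1-\alpha_i)\prod_{1\le i<j\le r}(\alpha_j-\alpha_i),\qquad
\Gamma\equiv\Delta\prod_{j=0}^r\prod_{i=1}^r(\beta_j-\alpha_i).
\]
For $y\in\mathcal Y_r$ and $u\in\mathcal W^n$, let $z_{r,y,u}$ be the image of $\Gamma$ under the linear map
\begin{equation}\label{eq:map}
\prod_{i=1}^r\alpha_i^{k_i}\prod_{j=0}^r\beta_j^{l_j}\ \longmapsto\
e^{l_0}u\,\big(e^{l_1}u_1e^{k_1}v_1\big)\cdots\big(e^{l_r}u_re^{k_r}v_r\big).
\end{equation}
It is a combination of words with known integer coefficients. Since $\Gamma$ has degree $3r(r+1)/2$, these words have length at most
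\[
n+2r(K-1)+3r(r+1)/2\ \le\ L\equiv n+(K-1)(7K-4)/2.
\]
For $r(G)\le r$ and $y\in\mathcal Y_r$, put $c_G(y)\equiv\nu_G(1)^{r+1}\delta_G(y)$.

\begin{lemma}\label{lm:key}
Suppose Assumption \ref{as:model} holds and $r(G_m)\le r$. If $\lambda_m=\pi_m$ or $r=K-1$, then for every word $x$,
\[
P_m(x\,z_{r,y,u})=P_m(x)\,c_{G_m}(y)\,G_m(u).
\]
\end{lemma}

\begin{proof}
Drop the index $m$. If $r=K-1$, let $\nu=\nu^*$. Otherwise let $\nu(\alpha)=\alpha^{r-r(G)}\nu_G(\alpha)$. In both cases $\nu$ is monic of degree $r$ and annihilates $G$, so $\nu=\nu_G$ when $r(G)=r$. By (\ref{eq:proj}) in the first case and Lemma \ref{lm:order}(i) in the second,
\begin{equation}\label{eq:cut}
P(v\,\nu(e)\,v')=\nu(1)P(v)G(v')\quad\text{for all }v,v'.
\end{equation}
Since $P(ve)=P(v)$, it follows that $P(v(1-e)\nu(e)v')=0$ for all $v,v'$.

Let $\mathcal J$ be the ideal generated by $(1-\alpha_i)\nu(\alpha_i)$ for $i=1,\dots,r$. The map (\ref{eq:map}) sends a monomial multiple of a generator to a combination of terms $v(1-e)\nu(e)v'$. Hence changing $\Gamma$ by an element of $\mathcal J$ leaves $P(xz_{r,y,u})$ unchanged.

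The product $\prod_{i<j}(\alpha_j-\alpha_i)\prod_i(\beta-\alpha_i)$ is the Vandermonde determinant of $(\alpha_1,\dots,\alpha_r,\beta)$. Because $\nu$ is monic of degree $r$, we may replace its last column by $(\nu(\alpha_1),\dots,\nu(\alpha_r),\nu(\beta))^\top$. Expand along that column and multiply by $\prod_i(1-\alpha_i)$. Each term containing some $\nu(\alpha_i)$ then belongs to $\mathcal J$. Therefore
\[
\Delta\prod\nolimits_i(\beta-\alpha_i)=\Delta\,\nu(\beta)\pmod{\mathcal J}.
\]
Applying this to $\beta_0,\dots,\beta_r$ in turn, we may replace $\Gamma$ by
\[
\Delta\prod_{j=0}^r\nu(\beta_j)=\prod_{j=0}^r\nu(\beta_j)\sum_\sigma\operatorname{sgn}(\sigma)\prod_{i=1}^r(1-\alpha_i)\alpha_i^{\sigma(i)-1},
\]
where $\sigma$ ranges over the permutations of $\{1,\dots,r\}$. Under (\ref{eq:map}), each term of this sum has a factor $\nu(e)$ in front of each of $u,u_1,\dots,u_r$. Using (\ref{eq:cut}) at these $r+1$ places, from right to left, gives
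\begin{align*}
P(xz_{r,y,u})&=P(x)\,\nu(1)^{r+1}G(u)\sum_\sigma\operatorname{sgn}(\sigma)\prod_{i=1}^rG\big(u_i(1-e)e^{\sigma(i)-1}v_i\big)\\
&=P(x)\,\nu(1)^{r+1}\delta_G(y)\,G(u).
\end{align*}
This is the claim when $r(G)=r$. When $r(G)<r$, both $\delta_G(y)$ and $c_G(y)$ are zero.
\end{proof}

\subsection{Detecting and counting multiple equilibria}

We now turn $z_{r,y,u}$ into two statistics. Replace each of its words $v$ by the indicator that $W_1\cdots W_{|v|}=v$, and call the result $Z^{(1)}_{r,y,u}$. Define $Z^{(2)}_{r,y,u}$ in the same way, starting from period $L+1$. The distribution of $T=2L$ periods determines
\[
C_r\equiv\sum_{y\in\mathcal Y_r}\sum_{u\in\mathcal W^n}\Cov\big(Z^{(1)}_{r,y,u},Z^{(2)}_{r,y,u}\big),\qquad
\mathbf H_r\equiv\Big[\sum_{y\in\mathcal Y_r}E\big(Z^{(1)}_{r,y,u}Z^{(2)}_{r,y,u'}\big)\Big]_{u,u'\in\mathcal W^n}.
\]
Let $p_G$ be the column $(G(u):u\in\mathcal W^n)$, and let $\omega_r(G)\equiv\sum_{y\in\mathcal Y_r}c_G(y)^2$. By Lemma \ref{lm:order}, $\omega_r(G)$ is positive if $r(G)=r$ and zero if $r(G)<r$.

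Suppose Lemma \ref{lm:key} applies to almost every $m$. Taking $x$ empty shows that $Z^{(1)}_{r,y,u}$ has mean $c_{G_m}(y)G_m(u)$ given $m$. Taking $|x|=L$ shows that $Z^{(2)}_{r,y,u}$ has this same mean given $m$ and the first $L$ periods. Consequently, with $G$ drawn from $\psi$,
\begin{equation}\label{eq:mom}
C_r=\sum_{y,u}\Var\big[c_G(y)G(u)\big],\qquad
\mathbf H_r=\int_{\{r(G)=r\}}\omega_r(G)\,p_Gp_G^\top\,d\psi(G).
\end{equation}
The integrands are bounded because the statistics are.

\begin{proposition}\label{pn:test}
Let Assumption \ref{as:model} hold and take $n=2K-1$, so that $T=7K(K-1)+2$.

(i) Suppose games are in steady state, and let $r^*$ be the largest $r\le K-1$ with $\mathbf H_r\ne0$. Then $C_{r^*}=0$ if $M=1$, and $C_{r^*}>0$ if $2\le M\le\infty$.

(ii) For any initial distributions, $C_{K-1}=0$ if $M=1$. If $2\le M\le\infty$ and order $K-1$ has positive probability, then $C_{K-1}>0$.
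\end{proposition}

\begin{proof}
Let $\bar r$ be the largest order with positive probability. In steady state, (\ref{eq:mom}) holds for all $r\ge\bar r$ and shows that $r^*=\bar r$. For $r=K-1$ it holds under any initial distributions. If $M=1$, the variances in (\ref{eq:mom}) vanish.

Conversely, suppose (\ref{eq:mom}) holds at $r=\bar r$ and $C_{\bar r}=0$. Then every $c_G(y)G(u)$ is almost surely constant. Summing over $u$ shows that every $c_G(y)$ is almost surely constant. One of these constants is nonzero, because order $\bar r$ has positive probability. Dividing by it shows that $p_G$ is almost surely constant. Lemma \ref{lm:span}(ii) with $J=2$ gives $M=1$.
\end{proof}

Counting requires one more observation.

\begin{lemma}\label{lm:atoms}
Let $n\ge(N+1)K-1$, and let $\mu,\mu'$ be finite nonnegative measures on $\mathcal G_K$ with $\int p_Gp_G^\top d\mu=\int p_Gp_G^\top d\mu'$. If $\mu$ consists of $J\le N$ atoms, then this matrix has rank $J$ and $\mu'=\mu$.
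\end{lemma}

\begin{proof}
By Lemma \ref{lm:span}(ii), the vectors $p_G$ of the atoms are a basis of the column space $V$ of the matrix. For each $x$ in a basis of $V^\perp$ we have $\int(x^\top p_G)^2d\mu'=0$. Hence $p_G\in V$ for $\mu'$-almost every $G$. Lemma \ref{lm:span}(ii), applied to $J+1$ laws, shows that such a $G$ is an atom of $\mu$. The $J$ matrices $p_Gp_G^\top$ are linearly independent, so the masses agree too.
\end{proof}

\begin{proposition}\label{pn:main}
Consider two data-generating processes that satisfy Assumption \ref{as:model} with at most $K$ common states. Their primitives may differ. The first has $M\le N$ equilibria, and the second has any number, possibly infinite. Suppose they yield the same distribution of $(W_1,\dots,W_T)$ for
\[
T=2NK+(K-1)(7K-2).
\]
Then they have the same number of equilibria, the same laws $G_m$ and the same selection probabilities, in each of the following cases:

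(a) both processes are in steady state;

(b) every equilibrium selected in the first process has order $K-1$;

(c) both processes have exogenous states.

\noindent Initial distributions are unrestricted in (b) and (c). In (c), $T=2NK+6(K-1)$ suffices.
\end{proposition}

\begin{proof}
Take $n=(N+1)K-1$, so that $2L=T$. Let $\psi$ and $\psi'$ belong to the two processes. We show that $\psi=\psi'$.

(a) We proceed downward from $r=K-1$. Suppose $\psi$ and $\psi'$ agree on laws of order above $r$, which is vacuous at the first step. Let $\mathbf H_r(G)$ be the value of $\mathbf H_r$ when the data have law $G$, and set
\[
\mathbf H_r^\circ\equiv\mathbf H_r-\int_{\{r(G)>r\}}\mathbf H_r(G)\,d\psi(G).
\]
This matrix is the same for both processes. In steady state $\mathbf H_r=\int\mathbf H_r(G)\,d\psi(G)$, and Lemma \ref{lm:key} applies to every law of order at most $r$. Therefore
\[
\int_{\{r(G)=r\}}\omega_r(G)\,p_Gp_G^\top\,d\psi=\mathbf H_r^\circ=\int_{\{r(G)=r\}}\omega_r(G)\,p_Gp_G^\top\,d\psi'.
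\]
By Lemma \ref{lm:atoms}, the measures $\omega_r\,d\psi$ and $\omega_r\,d\psi'$ agree on laws of order $r$. On this set $\omega_r$ is positive and depends only on $G$. Hence $\psi$ and $\psi'$ agree there, which completes the induction.

(b) For $r=K-1$, equation (\ref{eq:mom}) holds for both processes under any initial distributions. Lemma \ref{lm:atoms} shows that $\psi$ and $\psi'$ agree on laws of order $K-1$. These have mass one under $\psi$, so $\psi'$ has no other mass.

(c) Each process has a single transition matrix. Its unit eigenvalue is algebraically simple by Assumption \ref{as:model}(ii), so its polynomial $\nu^*$ is nonzero at one. Let $\kappa$ be the product of the two polynomials $\nu^*$, scaled so that $\kappa(1)=1$. By (\ref{eq:proj}), $P_m(x\,\kappa(e)u)=P_m(x)G_m(u)$ in both processes. Use $\kappa(e)u$ in place of $z_{r,y,u}$, with two windows of length $n+2(K-1)$. The matrix of cross moments equals both $\int p_Gp_G^\top d\psi$ and $\int p_Gp_G^\top d\psi'$, and Lemma \ref{lm:atoms} applies. The windows cover $2NK+6(K-1)$ periods.
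\end{proof}

The proof and Lemma \ref{lm:atoms} also give rank formulas:
\[
M=\sum_{r=0}^{K-1}\rank(\mathbf H_r^\circ)\ \text{ in case (a)},\qquad M=\rank(\mathbf H_{K-1})\ \text{ in case (b)}.
\]
Here $N$ is a choice of horizon and need not be a known bound on $M$. In case (a), the distribution of the data reveals whether $M\le N$, and reveals $M$ if so.

The condition in (b) concerns one equilibrium at a time. It holds if the steady-state autocovariances $\gamma(\cdot)$ of some $h(W_t)$ form a nonsingular matrix $[\gamma(i+j-1)]_{i,j=1}^{K-1}$. Indeed, at any lower order Lemma \ref{lm:order}(i) makes the coefficients of $\nu_G$ a null vector of this matrix. For $K=2$, a nonzero first autocovariance is enough.

\subsection{How many periods are necessary}\label{sec:lower}

The leading term $2NK$ is the best possible. The proof spreads over time the classical failure of identification for binomial mixtures (Teicher, 1963).

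\begin{proposition}\label{pn:lower}
For all $K,N\ge1$ there is a two-player binary game with $K$ exogenous states and the following property. Two steady-state processes satisfy Assumption \ref{as:model}, have $N$ and $N+1$ equilibria respectively, and yield the same distribution of $(W_1,\dots,W_T)$ for $T=(2N-1)K$. One may take either $W_t=D_{1,t}$ with almost surely strict best responses, or $W_t=D_t$ with ties allowed.
\end{proposition}

\begin{proof}
Let the state cycle through $1,\dots,K$, so that its unique invariant distribution is uniform. Action 0 pays zero. Action 1 pays player $i$
\begin{equation}\label{eq:pay}
1\{S_t=1\}D_{j,t}-\epsilon_{i,t},
\end{equation}
where $j$ is the opponent and $\epsilon_{i,t}$ is uniform on $[0,1]$. For every $\tau\in[0,1]$, it is an MPE for each player to choose 1 exactly when $S_t=1$ and $\epsilon_{i,t}\le\tau$. These equilibria have distinct laws, since $E(D_{1,t})=\tau/K$.

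State 1 occurs $2N-1$ times in $T$ periods. The probability of any sequence of choices by player 1 is thus a polynomial $g(\tau)$ of degree at most $2N-1$. Let $\tau_k=(k+1)/(2N+2)$ for $k=0,\dots,2N$. The finite difference $\sum_k(-1)^k\binom{2N}{k}g(\tau_k)$ is zero. Select $\tau_k$ with probability $\binom{2N}{k}/2^{2N-1}$, using the $N$ odd values of $k$ in one process and the $N+1$ even values in the other. The two distributions agree.

For $W_t=D_t$, change payoffs so that player 1 is indifferent in state 1 and action 0 is dominant for player 2. The same strategies of player 1 give equilibria, and the calculation is unchanged.
\end{proof}

Some bound on $K$ is also necessary. Take any stationary law with full support on blocks of $T$ choice profiles. Let the unobserved state be such a block. At each date, drop its first profile and append one drawn from the conditional law given the remaining $T-1$. Make the first profile of the current block strictly dominant. The state is irreducible, and the unique MPE reproduces the given $T$-period distribution in steady state.

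\subsection{Related literature}

Two hidden Markov processes with $k$ and $k'$ states coincide if they agree on $k+k'-1$ periods (Paz, 1971). It follows that $(M+M')K-1$ periods separate steady-state populations with $M$ and $M'$ equilibria. That horizon grows with the size $M'$ of the alternative, so it gives no fixed panel length at which uniqueness can be confirmed. Propositions \ref{pn:test} and \ref{pn:main} remove the dependence on $M'$. Generic identification of a finite parametric mixture of hidden Markov models is established by du Roy de Chaumaray, Marbac and Navarro (2020).

Vandermeulen and Scott (2019) show that $2M$ conditionally i.i.d.\ observations determine a mixture of $M$ distributions among mixtures with any number of components, and that this is sharp. For $K=1$, Propositions \ref{pn:main} and \ref{pn:lower} return their threshold. Lemma \ref{lm:atoms} is a positivity argument of the same kind as theirs.

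Formanek (1972) constructs polynomials whose values on matrices of a given size are always scalar. The substitution (\ref{eq:map}) and the Vandermonde factor in $\Gamma$ come from his construction. Navascu\'es and V\'ertesi (2018) use central polynomials to decouple a segment of a quantum spin chain, and thereby derive necessary conditions on mixtures of matrix product states. Lemma \ref{lm:key} is a decoupling statement of that type. What we add is an explicit factor multiplying $G(u)$, a proof that it is nonzero exactly at the order of $G$ among orders up to $r$, and the induction over orders. Together these yield identification with no exceptional parameter values.

\subsection{Numerical example}

Take the payoffs (\ref{eq:pay}) with two exogenous states, each persisting with probability $3/4$, and let games be in steady state. There are four choice profiles and no observed state, so the rank conditions of DT fail for every $M$. With $Y_t=D_{1,t}$ in Section \ref{sec:over}, we have $\rho=1/2$ and $\gamma=\tau^2/8$. Hence (\ref{eq:eight}) equals $\Var(\tau^2)/1024$. The covariance between the choices of different players in consecutive periods is $\frac38E(\tau^2)-\frac14[E(\tau)]^2$.

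\begin{center}
Table 1. Population covariances\medskip

\begin{tabular}{l|ccc}
\hline
Selection of $\tau$ & $M$ & $\Cov(D_{1,1},D_{2,2})$ & $\Cov(Z_1,Z_5)$\\ \hline
$0.8$ surely & 1 & 0.0800 & 0\\
$0.2$ or $0.8$, equally likely & 2 & 0.0650 & $8.79\times10^{-5}$\\
Uniform on $[0,1]$ & $\infty$ & 0.0625 & $8.68\times10^{-5}$\\ \hline
\end{tabular}
\end{center}

The covariance of choices is largest in the design with a single equilibrium. The new covariance is zero in that design and positive in the other two. It is small, however, and detecting it here would take a very large number of markets.

\section{Concluding Remarks}

Under a rank condition weaker than those of DT, two periods reveal the number of equilibria in a panel of dynamic games. Without rank conditions, the shortest horizon that always identifies $M$ equilibria in steady state lies between $(2M-1)K+1$ and $2MK+(K-1)(7K-2)$. No prior bound on the number of equilibria is needed.

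We have not determined whether the term of order $K^2$ is necessary when choices affect states, or whether the steady-state requirement can then be dropped for equilibria of lower order. Our results also concern identification only. The moments involved are means of bounded statistics and can be estimated by averaging across independent games, but choosing among them to obtain powerful tests is left for future work.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item de Paula, \'A., and X. Tang (2012): ``Inference of Signs of Interaction Effects in Simultaneous Games with Incomplete Information,'' \emph{Econometrica}, 80, 143--172.
\item de Paula, \'A., and X. Tang (2020): ``Testable Implications of Multiple Equilibria in Discrete Games with Correlated Types,'' arXiv:2012.00787.
\item du Roy de Chaumaray, M., M. Marbac, and F. Navarro (2020): ``Mixture of Hidden Markov Models for Accelerometer Data,'' \emph{Annals of Applied Statistics}, 14; arXiv:1906.01547.
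\item Formanek, E. (1972): ``Central Polynomials for Matrix Rings,'' \emph{Journal of Algebra}, 23, 129--132.
\item Gupta, R., R. Kumar, and S. Vassilvitskii (2016): ``On Mixtures of Markov Chains,'' \emph{Advances in Neural Information Processing Systems}, 29.
\item Luo, Y., P. Xiao, and R. Xiao (2022): ``Identification of Dynamic Games with Unobserved Heterogeneity and Multiple Equilibria,'' \emph{Journal of Econometrics}, 226, 343--367.
\item Navascu\'es, M., and T. V\'ertesi (2018): ``Bond Dimension Witnesses and the Structure of Homogeneous Matrix Product States,'' \emph{Quantum}, 2, 50.
\item Otsu, T., and M. Pesendorfer (2023): ``Equilibrium Multiplicity in Dynamic Games: Testing and Estimation,'' \emph{Econometrics Journal}, 26, C26--C42.
\item Paz, A. (1971): \emph{Introduction to Probabilistic Automata}, Academic Press.
\item Sch\"onhuth, A., and H. Jaeger (2009): ``Characterization of Ergodic Hidden Markov Sources,'' \emph{IEEE Transactions on Information Theory}, 55, 2107--2118.
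\item Spaeh, F., and C. E. Tsourakakis (2023): ``Learning Mixtures of Markov Chains with Quality Guarantees,'' arXiv:2302.04680.
\item Teicher, H. (1963): ``Identifiability of Finite Mixtures,'' \emph{Annals of Mathematical Statistics}, 34, 1265--1269.
\item Vandermeulen, R. A., and C. D. Scott (2019): ``An Operator Theoretic Approach to Nonparametric Mixture Models,'' \emph{Annals of Statistics}, 47, 2704--2733.
\end{list}

\end{document}
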